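# The Critical Noise Level for Synchrosqueezed Wave Packet Transforms in Two and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much noise can be added to a wave-like component $\alpha(x)e^{2\pi iN\phi(x)}$ on $\mathbb R^n$ before its local wave vector $N\nabla\phi$ is lost. The components are those of Yang and Ying: $\alpha$ and $|\nabla\phi|$ are bounded above and below, and $\nabla\alpha$ and $\nabla^2\phi$ are bounded. Their robustness theorem for the 2D synchrosqueezed wave packet transform needs a noise variance $\sigma^2\ll N^{-2s}$, where $s\in(1/2,1)$ is the scaling parameter. We prove that for every $n\ge2$ the critical variance has the exact order $(\log N/N)^{n/2}$.

Fix $0<\gamma<1-s$. For Gaussian noise of known law below a small multiple of the critical level, polynomially many integrals of the synchrosqueezed energy, with truncated reassignment, locate the wave vectors of size about $N$ of a well-separated superposition. With high probability, the relative error is $O(N^{-\gamma})$ uniformly on the unit cube. For complex white Gaussian noise above a large multiple of this level, no estimator has vanishing worst-case relative error, even for one component at one point.

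**Keywords.** Local wave vectors, synchrosqueezed wave packet transform, noise threshold, minimax lower bound, quantitative differentiation.

**AMS subject classifications:** 42C40, 62C20 and 65T99.

## 1 Introduction

### 1.1 Problem statement

Seismic wave fields and atomic crystal images are often modeled as

$$g(x)=\sum_{k=1}^K\alpha_k(x)e^{2\pi iN_k\phi_k(x)}+e(x),\qquad x\in\mathbb R^n,\tag{1}$$

where $\alpha_k$ and $\phi_k$ vary slowly, the $N_k$ are large, and $e$ is noise. Analyzing such data starts with finding the local wave vectors $N_k\nabla\phi_k(x)$. This paper determines, up to constant factors, the largest noise variance at which this is possible when $n\ge2$.

### 1.2 Synchrosqueezed transforms

Synchrosqueezing [8] moves the energy of a linear phase space transform to the frequency indicated by the local oscillation of each coefficient. Its wave packet version (SSWPT) for images was introduced in [19]. In one dimension, stability under noise was proved in [7, 16], the distribution of the transform was studied in [15], and uniform bounds under nonstationary noise were obtained in [17].

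The closest work is that of Yang and Ying [20], revised as [18]. Theorem 3.11 of [20] treats the 2D SSWPT with scaling parameter $s\in(1/2,1)$. It bounds the probability that one given coefficient above a threshold yields an accurate wave vector. For white noise of variance $\sigma^2$ and a component of frequency $N$, these bounds approach one only if $\sigma^2\ll N^{-2s}$. Weakening the variance requirement and improving the probability are proposed as future work in [18]. Two questions arise.

1. The signal coefficients have size $N^{-ns/2}$. Can the SSWPT locate the wave vectors when these coefficients are far below the noise?
2. At what noise level do all methods fail?

Both answers are governed by

$$\sigma_*^2(N)=\Big(\frac{\log N}{N}\Big)^{n/2}.\tag{2}$$

Theorem 2.6 shows that, for Gaussian noise of known law and each fixed $s\in(1/2,1)$, the synchrosqueezed energy locates the wave vectors of a well-separated superposition when $\sigma^2\le c\sigma_*^2$. The conclusion holds simultaneously on the unit cube, with failure probability $N^{-c\sigma_*^2/\sigma^2}$. To achieve this, we truncate long reassignments and apply the threshold to integrals of the energy instead of single coefficients. Theorem 3.2 shows that, in complex white noise with $\sigma^2\ge C\sigma_*^2$, every estimator fails on some component.

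For images, the admissible variance thus rises from $o(N^{-2s})$ to order $N^{-1}\log N$, and this order cannot be improved.

### 1.3 Significance of this work

The logarithm in (2) reflects the regularity of the phase. Consider a slab in phase space that lies over a cube of side $r$ and has frequency width $Nr/J$. If it contains the graph of $N\nabla\phi$, it holds signal energy of order $r^n$, while its noise energy fluctuates by about $\sigma^2r^n(N/J)^{n/2}$. The ratio does not depend on $r$, so the issue is how thin the slabs can be. We show that $J\simeq\log N$ is always possible along a sequence of $J$ shrinking cubes, and that such a sequence can be described with $O(J)$ bits. A matching random construction shows that nothing more can be gained.

Several ingredients have precedents.

- Chaining individually insignificant coefficients is the principle of chirplet path pursuit for 1D signals [5, 11].
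- A lattice model of that problem was studied in [1, 6], where the upper and lower bounds differ by a power of the logarithm. From [1] we take the equal weighting of scales and the second moment method with a multiscale prior. That prior goes back to [10].
- Our geometric lemma is related to Bourgain's theorem on the vertical variation of harmonic functions [3, 13] and to quantitative differentiation by semigroups [12]. Its proof uses the penalized maximization of Ekeland [9].
- The lower bound uses Berman's method of local nondeterminism [2] and a counting argument in the spirit of well-separated pair decompositions [4].

The main new steps are Lemmas 2.7 and 3.3. We know of no earlier determination of the threshold (2) for $n\ge2$.

### 1.4 Organization

Section 2 defines the selection rule and states its robustness theorem. Section 3 gives the lower bound, and Section 4 concludes. The proofs are in Appendices A and B.

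## 2 Multidimensional synchrosqueezed wave packet transform (SSWPT)

Throughout, $n\ge2$, $M>1$, $K\ge1$, $s\in(1/2,1)$ and $\gamma\in(0,1-s)$ are fixed, and $B(x,r)$ is an open ball. In this section and Appendix A, constants may depend on these parameters and on the functions $w,\theta,\chi$ below. Unnumbered constants $c,C>0$ may change from line to line.

### 2.1 The definition of the SSWPT and of the selection rule

**Definition 2.1.** A mother wave packet is a function $w$ such that $(1+|x|)^2\nabla^jw\in L^1(\mathbb R^n)$ for $j=0,1,2$, $\hat w(0)\neq0$, and

$$|\hat w(\xi)|\le\epsilon(1+|\xi|)^{-n-2}\quad\text{for }|\xi|>1,\qquad\text{where }4(K-1)M^2\epsilon\le|\hat w(0)|.$$

For $|a|\ge1$ and $b\in\mathbb R^n$, put $w_{ab}(x)=|a|^{ns/2}w(|a|^s(x-b))e^{2\pi i(x-b)\cdot a}$ and

$$W_g(a,b)=\langle g,w_{ab}\rangle,\qquad v_g(a,b)=\frac{\langle g,\nabla_bw_{ab}\rangle}{2\pi iW_g(a,b)}.$$

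Both band-limited and compactly supported choices of $w$ exist.

Fix a smooth compactly supported map $\theta:\mathbb C^n\to\mathbb R^n$ with $|\theta|\le3$ and $\theta(z)=\Re z$ for $|z|\le2$.

**Definition 2.2.** The truncated reassignment is $\tilde v_g=a+|a|^s\theta(|a|^{-s}(v_g-a))$. The synchrosqueezed energy distribution is the measure $T_g$ given by

$$\langle T_g,F\rangle=\iint_{|a|\ge1,\ W_g\ne0}|W_g(a,b)|^2F(\tilde v_g(a,b),b)\,da\,db.$$

This is the distribution of [19, 20], except that a reassignment is modified when $v_g$ lies more than two packet widths from $a$.

We next describe the regions over which $T_g$ is integrated. Let $J\ge1$ be an integer.

**Definition 2.3.** A *tile* $\tau=(Q,A)$ consists of a dyadic cube $Q$, with side $r$ and center $x$, and an affine map $A(y)=p+H(y-x)$ with $p\in(r/J)\mathbb Z^n$ and $H\in J^{-1}\mathbb Z^{n\times n}$. For two tiles with $r'<r$, put

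$$\operatorname{cost}(\tau,\tau')=\log\frac{r+|x-x'|+J\sup_{Q'}|A-A'|}{r'}.$$

The total cost of a sequence of tiles with decreasing sides is the sum of the costs of consecutive pairs.

Frequencies are treated one octave at a time. Let $C_1$ and $c_0$ be the constants of Lemmas 2.7 and 2.9 below. For large $\Lambda$, set

$$\mathcal P_\Lambda=\{(v,b):\Lambda\le|v|\le2\Lambda,\ b\in[0,1]^n\},$$

$$\nu=\min\{2s-1,1-s\},\quad\kappa=\min\{1-s-\gamma,\nu/n\},\quad\ell=\Lambda^{s-1+\kappa},\quad J=\Big\lfloor\frac{\kappa\log\Lambda}{4C_1}\Big\rfloor.$$

Note that $\ell\le\Lambda^{-\gamma}$. Fix $\chi\in C_c^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$.

**Definition 2.4.** A *chain* $\mathcal C$ is a sequence of $J$ tiles $(Q_i,A_i)$ with sides $r_1>\dots>r_J\ge\Lambda^{s-1+\kappa/4}$ and total cost at most $C_1J$. It is *located at* $(v,b)$ if

$$|y-b|\le\ell\quad\text{and}\quad|A_i(y)-v/\Lambda|\le\ell\qquad\text{for all }i\text{ and all }y\in Q_i.$$

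Its *score* is $\mathcal S(\mathcal C)=\langle T_g,\chi_{\mathcal C}\rangle-\mathbb E\langle T_e,\chi_{\mathcal C}\rangle$, where

$$\chi_{\mathcal C}(a,y)=\frac1J\sum_{i=1}^Jr_i^{-n}\mathbf 1_{Q_i}(y)\,\chi\Big(\frac{a-\Lambda A_i(y)}{\omega_i}\Big),\qquad\omega_i=\frac{4C_1\Lambda r_i}J.$$

The *selected set* $\widehat R_\Lambda$ consists of the points of $\mathcal P_\Lambda$ at which some chain with score at least $c_0$ is located.

Computing the centering term requires the law of the noise.

### 2.2 Analysis of the SSWPT

We use the signal class of [20].

**Definition 2.5.** A function $\alpha e^{2\pi iN\phi}$ is an intrinsic mode type function (IMT) of type $(M,N)$ if $\alpha,\phi\in C^\infty(\mathbb R^n)$ and

$$1/M\le\alpha\le M,\quad|\nabla\alpha|\le M,\quad1/M\le|\nabla\phi|\le M,\quad|\nabla^2\phi|\le M.$$

A sum $f=\sum_{k=1}^Kf_k$ of IMTs of types $(M,N_k)$ is a well-separated superposition if the sets

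$$Z_k=\{(a,b):|a|\ge1,\ |a-N_k\nabla\phi_k(b)|\le|a|^s\}$$

are disjoint.

**Theorem 2.6.** There are constants $c,C,\Lambda_0>0$ with the following property. Let $g=f+e$, where $f$ is a well-separated superposition and $e$ is a real or complex zero mean generalized Gaussian process with

$$\mathbb E|\langle e,u\rangle|^2\le\sigma^2\|u\|_2^2\qquad\text{for all }u\in L^2(\mathbb R^n).\tag{3}$$

Suppose $\Lambda\ge\Lambda_0$ and $\sigma^2\le c\,\sigma_*^2(\Lambda)$. Then, with probability at least

$$1-\Lambda^{-c\,\sigma_*^2(\Lambda)/\sigma^2}\ \ge\ 1-\Lambda^{-1},$$

both of the following statements hold.

(i) Every point $(N_k\nabla\phi_k(b),b)$ that lies in $\mathcal P_\Lambda$ belongs to $\widehat R_\Lambda$.

(ii) For every $(v,b)\in\widehat R_\Lambda$, there is a $k$ such that

$$\frac{|v-N_k\nabla\phi_k(b)|}{|N_k\nabla\phi_k(b)|}\le C\Lambda^{-\gamma}.$$

The noise need not be stationary, and the $N_k$ need not be comparable. Stationary noise satisfies (3) when its power spectrum is at most $\sigma^2$.

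Four lemmas lead to the theorem. The first finds, in a short range of scales, many cubes on which the gradient of a phase is nearly affine.

**Lemma 2.7.** There is a constant $C_1=C_1(n,M)$ with the following property. Let $\varphi\in C^\infty(\mathbb R^n)$ have a bounded gradient and satisfy $|\nabla^2\varphi|\le2M^2$. For every $b\in\mathbb R^n$, $\rho>0$ and integer $J\ge1$, there are $J$ tiles with decreasing sides and total cost at most $C_1J$ such that

$$r_i\ge\rho e^{-C_1J},\qquad Q_i\subset B(b,\rho e^{C_1J}),\qquad r_i^{-n}\int_{Q_i}|\nabla\varphi-A_i|\le\frac{C_1r_i}J.$$

In the other three lemmas, $\Lambda$ is sufficiently large, $f$ is a well-separated superposition, and $e$ is a zero mean Gaussian process satisfying (3).

**Lemma 2.8.** At most $\Lambda^C$ chains are located at points of $\mathcal P_\Lambda$.

**Lemma 2.9.** There are constants $c_0,C_2>0$ such that the following holds for $(v,b)\in\mathcal P_\Lambda$.

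(i) If $v=N_k\nabla\phi_k(b)$ for some $k$, then some chain located at $(v,b)$ has $\mathbb E\mathcal S\ge2c_0$.

(ii) If $|v-N_k\nabla\phi_k(b)|>C_2\Lambda\ell$ for all $k$, then every chain located at $(v,b)$ has $\mathbb E\mathcal S\le c_0/4$.

**Lemma 2.10.** If $\sigma\le\sigma_*(\Lambda)$, then every chain located at a point of $\mathcal P_\Lambda$ satisfies

$$\mathbb P\big(|\mathcal S-\mathbb E\mathcal S|\ge c_0/2\big)\le2\Lambda^{-c\,\sigma_*^2(\Lambda)/\sigma^2}.$$

We add three remarks. First, $s$ affects the constants and the accuracy, but not the order of the admissible variance. Second, the proof also works with $\theta=0$, so the gain comes from the selection rule and is preserved by the reassignment. Third, the theorem does not claim to resolve two wave vectors within $O(\Lambda^{1-\gamma})$ of each other.

## 3 A matching lower bound

In this section and Appendix B, constants depend only on $n$ and $M$, and on the order of a derivative where indicated.

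### 3.1 The definition of the random phase

Fix an integer $L\ge1$. Put $\beta_0=1/L$. For $1\le j\le L$, put

$$\beta_j=d_j^{2/3}/L,\qquad\text{where $d_j$ is the largest power of 2 dividing $j$}.$$

Since $d_j=2^i$ for at most $L2^{-i}$ indices, $\sum_j\beta_j\le C$. On the other hand, any $t$ consecutive indices in $[1,L]$ include one with $\beta_j\ge(t/2)^{2/3}/L$.

Choose $\zeta\in C_c^\infty(B(0,1/2))$ equal to 1 on $B(0,1/4)$, and $\zeta^*\in C_c^\infty((-2,2)^n)$ equal to 1 on $[-1,1]^n$.

**Definition 3.1.** The random phase is $\psi=\psi^{\rm ms}+\psi^{\rm ph}+\psi^{\rm sg}$, where

$$\psi^{\rm ms}(x)=\sum_{j=0}^L\beta_j4^j\sum_{q\in\frac{2^j}{10n}\mathbb Z^n}(\zeta p_{jq})\big(2^{-j}(x-q)\big),\qquad\psi^{\rm ph}(x)=\sum_{z\in\mathbb Z^n}\vartheta_z\zeta^*(x-z),$$

$$\psi^{\rm sg}(x)=C_32^L\sum_{q\in2^L\mathbb Z^n}\delta_q\,(x_1-q_1)\,\zeta\big(2^{-L}(x-q)\big).$$

Each $p_{jq}$ is a polynomial of degree at most two whose coefficients are uniform on $[-1,1]$. Each $\vartheta_z$ is uniform on $[0,1]$, and each $\delta_q$ is a uniform sign. All these variables are independent.

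The signs carry the information to be estimated, and the other two terms hide it. The bumps at each scale have bounded overlap. Hence $\nabla\psi^{\rm ph}$ is bounded, and

$$|\nabla\psi^{\bullet}|\le C2^L,\qquad|\nabla^k\psi^{\bullet}|\le C(k)\quad(k\ge2)\tag{4}$$

for each of the three terms $\psi^\bullet$. We fix $C_3=C_3(n)$ so large that always

$$\delta_0\,\partial_1\psi(0)\ge2^L.\tag{5}$$

### 3.2 Analysis of the lower bound

**Theorem 3.2.** Let $n\ge2$ and $M>1$. There are constants $c,C>0$ with the following property. Let $N\ge C$ and $\sigma^2\ge CN^{-n/2}$, and let $e$ be circularly symmetric complex white Gaussian noise of variance $\sigma^2$. For every $b\in\mathbb R^n$ and every estimator $\hat v$ based on $g=f+e$ on all of $\mathbb R^n$, there is an IMT $f=e^{2\pi iN\phi}$ of type $(M,N)$ such that

$$\mathbb P\left(\frac{|\hat v-N\nabla\phi(b)|}{|N\nabla\phi(b)|}\ge c\min\Big\{1,\ N^{-1/2}\exp\big(cN\sigma^{4/n}\big)\Big\}\right)\ge\frac13.$$

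In particular, if $\sigma^2\ge C\sigma_*^2(N)$, then the relative error is at least $c$ with probability at least $1/3$.

The proof uses two lemmas. By an *elementary variation* we mean the change in $\psi^{\rm ms}$ caused by adding to its coefficients a vector of Euclidean norm at most 1 that involves at most two of the polynomials $p_{jq}$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis.

**Lemma 3.3.** For every finite $Y\subset\mathbb Z^n$, there is a function $G_Y:\mathbb Z^n\setminus Y\to(0,\infty)$ with the following properties.

(i) For every $x\in\mathbb Z^n\setminus Y$ and $i\le n$, some elementary variation has gradient $G_Y(x)\mathbf e_i$ at $x$ and gradient zero on $Y$.

(ii) For every finite $V\subset\mathbb Z^n$,

$$\sum_{x\in V\setminus Y}G_Y(x)^{-n}\le CL^n\big(2^{-nL}|V|+|Y|\big).$$

Estimating each scale separately would cost a further factor $L$ in (ii). The uneven amplitudes $\beta_j$ remove this factor when $n\ge2$.

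Fix a nonnegative $\varrho\in C_c^\infty((-1,1)^n)$ whose integer translates sum to one.

**Lemma 3.4.** Let $\psi_1,\psi_2$ be independent copies of $\psi^{\rm ms}+\psi^{\rm ph}$, and put

$$X_z=\Re\int\varrho(x-z)e^{2\pi i(\psi_1-\psi_2)(x)}\,dx.$$

If $\mu>0$ and $\mu^2L^n\le c$, then every finite $V\subset\mathbb Z^n$ satisfies

$$\log\mathbb E\exp\Big(2\mu\sum_{z\in V}X_z\Big)\le C\mu^2L^n\,2^{-nL}|V|.$$

Together, the two theorems identify the critical variance.

**Corollary 3.5.** Let $n\ge2$ and $M>1$, and observe one IMT of type $(M,N)$ in circularly symmetric complex white Gaussian noise of variance $\sigma^2$, with $N$ large.

(i) For each $\gamma\in(0,1/2)$, there is a constant $c_\gamma>0$ such that, if $\sigma^2\le c_\gamma\sigma_*^2(N)$, an estimator based on the SSWPT has relative error $O(N^{-\gamma})$ on all of $[0,1]^n$ with probability $1-O(1/N)$. The implied constants may depend on $\gamma$.

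(ii) If $\sigma^2\ge C\sigma_*^2(N)$, then no estimator has a relative error at a given point that tends to zero in probability uniformly over the class.

## 4 Conclusion

For the IMTs of [20] in dimension $n\ge2$, the local wave vector can be recovered up to a white noise variance of order $(\log N/N)^{n/2}$ and no further. The SSWPT reaches this order for every $s\in(1/2,1)$ when its energy is integrated along chains.

We have not determined the optimal constant, and we do not claim that the error bound of Theorem 3.2 is attained below the threshold. The number of chains is polynomial, but the exponent is large and we have not tested the method numerically. Noise of unknown law and the banded components of the curvelet theory in [20] are not covered.

## A Proofs of the results in Section 2

### A.1 Proof of Lemma 2.7

Let $P_t$ be the Poisson kernel of $\mathbb R^n$. It satisfies

$$|\nabla^jP_t(u)|\le C(j)\,t\,(t+|u|)^{-n-1-j}.\tag{6}$$

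Put $U(x,t)=(P_t*\Delta\varphi)(x)$, so that $|U|\le2nM^2$. For $z=(x,t)$ and $z'=(x',t')$ with $0<t'\le t$, define

$$D(z,z')=\log\frac{t+|x-x'|}{t'}.$$

We have $D(z,z)=0$. Also $D(z,z'')\le D(z,z')+D(z',z'')$ when $t''\le t'\le t$, because

$$(t+|x-x'|)(1+|x'-x''|/t')\ge t+|x-x''|.$$

Call $z$ *flat* if $U(z')\le U(z)+D(z,z')/J$ for all $z'$ with $t'\le t$.

**Step 1: approximation at a flat point.** We claim that if $(x,t)$ is flat, then

$$U(x,t/2)\ge U(x,t)-C/J,\tag{7}$$

and there is an affine map $A$ such that

$$t^{-n}\int_{B(y,t)}|\nabla\varphi-A|\le\frac{Ct}J\Big(1+\frac{|y-x|}t\Big)^{n+3}\qquad\text{for all }y\in\mathbb R^n.\tag{8}$$

Replacing $\varphi$ by $t^{-2}\varphi(x+t\,\cdot)$, we may assume that the flat point is $(0,1)$. Write $U_0=U-U(0,1)$.

For $0<t\le1/2$, flatness gives $U_0(u,t)\le J^{-1}\log((1+|u|)/t)$. The semigroup property gives $\int P_{1-t}(u)U_0(u,t)\,du=0$, so the positive and negative parts have equal integrals. Since $P_{1-t}(u)\simeq(1+|u|)^{-n-1}$, it follows that

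$$\int\frac{|U_0(u,t)|}{(1+|y-u|)^{n+1}}\,du\le\frac CJ(1+|y|)^{n+1}\log\frac1t.\tag{9}$$

Here we first obtain the case $y=0$ and then use $1+|u|\le(1+|y|)(1+|y-u|)$. The identity $U_0(\cdot,1/2)=P_{1/4}*U_0(\cdot,1/4)$ now gives (7).

Let $V_t=(P_t-t\partial_tP_t)*\nabla\varphi$. As $\nabla\varphi$ is bounded and Lipschitz, $V_t\to\nabla\varphi$ uniformly as $t\to0$, and $\nabla^2V_t=O(t^{-2})$ as $t\to\infty$. Harmonicity of the Poisson extension gives

$$\partial_tV_t=-t\,\partial_t^2(P_t*\nabla\varphi)=t\,\nabla U(\cdot,t),$$

where $\nabla$ acts on the space variable. Therefore

$$V_1-\nabla\varphi=\int_0^1t\,\nabla U(\cdot,t)\,dt,\qquad\nabla^2V_1=-\int_1^\infty t\,\nabla^3U(\cdot,t)\,dt.$$

For $t\le1$, write $\nabla U(\cdot,t)=\nabla P_{t/2}*U_0(\cdot,t/2)$. By (6),

$$\int_{B(y,1)}|\nabla P_{t/2}(x-u)|\,dx\le Ct^{-1}(1+|y-u|)^{-n-1}.$$

Since $\int_0^1\log(2/t)\,dt<\infty$, (9) gives $\int_{B(y,1)}|V_1-\nabla\varphi|\le CJ^{-1}(1+|y|)^{n+1}$.

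For $t\ge1$, write $\nabla^3U(\cdot,t)=\nabla^3P_{t-1/2}*U_0(\cdot,1/2)$. By (6),

$$\int_1^\infty t\,|\nabla^3P_{t-1/2}(u)|\,dt\le C(1+|u|)^{-n-1}.$$

Hence (9) gives $|\nabla^2V_1(y)|\le CJ^{-1}(1+|y|)^{n+1}$. Taking for $A$ the first order Taylor polynomial of $V_1$ at 0 proves (8).

**Step 2: a sequence of flat points.** Put $z_0=(b,\rho)$. Given $z_{i-1}=(x_{i-1},t_{i-1})$, let $z_i^-=(x_{i-1},t_{i-1}/2)$. Choose $z_i=(x_i,t_i)$ to maximize

$$U(z)-D(z_i^-,z)/J$$

over all points of height at most $t_{i-1}/2$. The maximum exists because $U$ is bounded and continuous, and the sublevel sets of $D(z_i^-,\cdot)$ are compact.

The triangle inequality shows that $z_i$ is flat. Comparison with $z_i^-$ gives $D(z_i^-,z_i)\le J(U(z_i)-U(z_i^-))$. For $i\ge2$, (7) gives $U(z_i^-)\ge U(z_{i-1})-C/J$. With $D_i=D(z_{i-1},z_i)\le\log2+D(z_i^-,z_i)$, telescoping yields

$$\sum_{i=1}^JD_i\le J\log2+J\big(U(z_J)-U(z_1^-)\big)+CJ\le CJ.\tag{10}$$

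In particular $D(z_0,z_i)\le CJ$, so $t_i\ge\rho e^{-CJ}$ and $|x_i-b|\le\rho e^{CJ}$.

**Step 3: discretization.** Let $Q_i$ be the dyadic cube containing $x_i$ whose side satisfies $t_i/(2\sqrt n)<r_i\le t_i/\sqrt n$. These sides decrease strictly.

Round the coefficients of the affine map attached to $z_i$ to obtain a tile $(Q_i,A_i)$. The value at $y$ changes by at most $C(t_i+|y-x_i|)/J$, so (8) remains valid for $A_i$. This gives the required approximation on $Q_i$.

For $i\ge2$, apply (8) at $z_{i-1}$ with $y=x_i$. Since $Q_i\subset B(x_i,t_{i-1})$,

$$r_i^{-n}\int_{Q_i}|\nabla\varphi-A_{i-1}|\le\frac{Cr_i}Je^{(n+3)D_i}.$$

The supremum of the modulus of an affine map on a cube is at most $C$ times its mean. Hence $J\sup_{Q_i}|A_i-A_{i-1}|\le Cr_ie^{(n+3)D_i}$, and the cost of this step is at most $(n+3)D_i+C$. By (10), the total cost is at most $CJ$. ∎

### A.2 Proof of Lemma 2.8

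The first tile of such a chain has side between $\Lambda^{-1}$ and 2, center in a bounded set, $|p|\le3$ and $|H|\le C\Lambda$. There are at most $\Lambda^C$ choices for it.

Given $\tau$, count the tiles $\tau'$ with $\operatorname{cost}(\tau,\tau')\le u$. There are at most $Cu$ choices for $r'$. For each of them there are at most $Ce^{nu}$ choices for $x'$, then $Ce^{nu}$ for $p'$, and $Ce^{n^2u}$ for $H'$. Thus

$$\sum_{\tau'}e^{-q\operatorname{cost}(\tau,\tau')}\le C,\qquad q=(n+1)^2.$$

Each chain satisfies $1\le e^{qC_1J}\prod_ie^{-q\operatorname{cost}(\tau_{i-1},\tau_i)}$. Summing this inequality over chains bounds their number by $\Lambda^Ce^{qC_1J}C^J$, which is at most a fixed power of $\Lambda$. ∎

### A.3 Proof of Lemma 2.9

**Step 1: the signal coefficients.** Put $\mathbf w=(w,\nabla w/(2\pi i))$, so that $|\hat{\mathbf w}(\xi)|\le C(1+|\xi|)^{-n-1}$. Let $\mathbf W_g=(W_g,W_g^\flat)\in\mathbb C^{n+1}$ be the wave packet transform with window $\mathbf w$. Differentiating $w_{ab}$ gives $v_g=a+|a|^sW_g^\flat/W_g$.

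We need the following form of the expansion in [19, 20]:

$$|a|^{ns/2}\mathbf W_f(a,y)=\sum_kf_k(y)\overline{\hat{\mathbf w}(\xi_k)}+O(|a|^{-\nu}),\qquad\xi_k=\frac{N_k\nabla\phi_k(y)-a}{|a|^s}.\tag{11}$$

The contribution of $f_k$ to the left side is

$$\int\alpha_k(y+|a|^{-s}u)e^{2\pi i\Phi(u)}\overline{\mathbf w(u)}\,du,\qquad\Phi(u)=N_k\phi_k(y+|a|^{-s}u)-|a|^{-s}a\cdot u.$$

If $N_k\le2M|a|$, freezing the amplitude and linearizing $\Phi$ at 0 causes an error $O(|a|^{-s}+|a|^{1-2s})$. If $N_k>2M|a|$, then $|\nabla\Phi|\ge N_k|a|^{-s}/(2M)$ and $|\nabla^2\Phi|\le MN_k|a|^{-2s}$. One integration by parts bounds the integral by $C|a|^{s-1}$, and $\hat{\mathbf w}(\xi_k)$ obeys the same bound. This proves (11).

Fix a chain located at $(v,b)\in\mathcal P_\Lambda$. All $o(\cdot)$ terms below refer to $\Lambda\to\infty$ and are uniform in the chain and in $f$. Since $\Lambda^{s-1+\kappa/4}\le r_i\le2\ell$,

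$$\Lambda^s=o(\omega_i),\qquad\omega_i=o(\Lambda\ell),\qquad\Lambda\ell=\Lambda^{s+\kappa}=o(\Lambda).$$

Define

$$E_i=\{(a,y):y\in Q_i,\ |a-\Lambda A_i(y)|\le3\omega_i\},\qquad m=\frac1J\sum_ir_i^{-n}\mathbf 1_{E_i}.$$

On $E_i$ we have $|a-v|\le2\Lambda\ell$ and $\Lambda/2\le|a|\le3\Lambda$. For $y\in Q_i$, (11) gives

$$\int_{(a,y)\in E_i}|\mathbf W_f|^2da\le C\sum_k\int_{(a,y)\in E_i}\frac{\Lambda^{-ns}\,da}{(1+\Lambda^{-s}|a-N_k\nabla\phi_k(y)|)^{2n+2}}+C\Lambda^{n\kappa-2\nu}.\tag{12}$$

The last term is $o(1)$ because $n\kappa\le\nu$. In particular,

$$\iint m|\mathbf W_f|^2\le C.\tag{13}$$

**Step 2: the effect of reassignment.** We have $\langle T_g,\chi_{\mathcal C}\rangle=\iint\Gamma_{ay}(\mathbf W_g(a,y))\,da\,dy$, where for $z=(z_0,z')\in\mathbb C\times\mathbb C^n$,

$$\Gamma_{ay}(z)=\chi_{\mathcal C}(a,y)|z_0|^2+\mathcal R_{ay}(z),\qquad\mathcal R_{ay}(z)=|z_0|^2F_{ay}(z'/z_0),$$

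$$F_{ay}(u)=\chi_{\mathcal C}(a+|a|^s\theta(u),y)-\chi_{\mathcal C}(a,y).$$

We set $\mathcal R_{ay}(z)=0$ when $z_0=0$.

The displacement is at most $3|a|^s$, so the $i$th tile contributes only for $(a,y)\in E_i$. The function $F_{ay}$ is supported in the support of $\theta$. Its $C^2$ norm is at most $o(1)m(a,y)$, since $\Lambda^s=o(\omega_i)$.

Thus $\mathcal R_{ay}$ is even, homogeneous of degree two and smooth away from the origin, and its real gradient is Lipschitz with constant $o(1)m(a,y)$. In particular,

$$|\nabla\Gamma_{ay}(z)|\le Cm(a,y)|z|.\tag{14}$$

Expand $\mathcal R_{ay}(\mathbf W_e+\mathbf W_f)$ to first order about $\mathbf W_e$. The linear term has mean zero, because $\nabla\mathcal R_{ay}$ is odd and $\mathbf W_e$ has a symmetric law. The remainder is at most $o(1)m|\mathbf W_f|^2$. By (13),

$$\mathbb E\mathcal S(\mathcal C)=\iint\chi_{\mathcal C}|W_f|^2+o(1).\tag{15}$$

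**Step 3: proof of (i).** Here $N_k\le2M\Lambda$, so Lemma 2.7 applies to $\varphi=N_k\phi_k/\Lambda$. Take $\rho=\Lambda^{s-1+\kappa/2}$. Since $e^{C_1J}\le\Lambda^{\kappa/4}$, the resulting tiles form a chain, and their cubes lie in $B(b,\ell\Lambda^{-\kappa/4})$. The mean of $|A_i-\nabla\varphi(b)|$ on $Q_i$ is $O(\ell\Lambda^{-\kappa/4})$, and hence so is its supremum. The chain is therefore located at $(v,b)$.

By Markov's inequality, $|N_k\nabla\phi_k(y)-\Lambda A_i(y)|\le\omega_i/2$ on at least half of $Q_i$. Fix such a $y$. Choose $d\in(0,1)$ with $|\hat w|\ge|\hat w(0)|/2$ on $B(0,d)$, and let $a\in B(N_k\nabla\phi_k(y),d(\Lambda/2)^s)$. Then the $i$th cutoff in $\chi_{\mathcal C}$ equals 1 and $|\xi_k|<d$. Separation gives $|\xi_{k'}|>1$ for $k'\ne k$. By (11) and Definition 2.1,

$$|a|^{ns/2}|W_f(a,y)|\ge\frac{|\hat w(0)|}{2M}-(K-1)M\epsilon-o(1)\ge\frac{|\hat w(0)|}{5M}.$$

The integral of $|W_f(\cdot,y)|^2$ over this ball is thus at least a positive constant, which we call $6c_0$. By (15), $\mathbb E\mathcal S\ge3c_0-o(1)$.

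**Step 4: proof of (ii).** Take $C_2=8M^2+3$, and let $(a,y)\in E_i$. If $N_k\le8M\Lambda$, then

$$|a-N_k\nabla\phi_k(y)|\ge(C_2-2-8M^2)\Lambda\ell=\Lambda^{s+\kappa}.$$

If $N_k>8M\Lambda$, the same distance is at least $5\Lambda$. The right side of (12) is therefore $o(1)$. Since $\chi_{\mathcal C}\le m$, (15) gives $\mathbb E\mathcal S=o(1)$. ∎

### A.4 Proof of Lemma 2.10

We keep the notation of A.3 and write $\sigma_*=\sigma_*(\Lambda)$. The sides decrease geometrically, $r_J\ge\Lambda^{s-1}$ with $s>1/2$, and $|E_i|\le Cr_i^{2n}(\Lambda/J)^n$. Since $J\simeq\log\Lambda$,

$$\|m\|_\infty\le\frac{Cr_J^{-n}}J\le\frac C{J\sigma_*^2},\qquad\|m\|_2^2\le\frac C{J^2}\Big(\frac\Lambda J\Big)^n\sum_{i\le i'}\Big(\frac{r_{i'}}{r_i}\Big)^n\le\frac C{J\sigma_*^4}.\tag{16}$$

Regard $X=\mathbf W_e$ as a centered Gaussian vector in the real Hilbert space $L^2(\bigcup_iE_i;\mathbb C^{n+1})$. For $u\in L^2(\mathbb R^n)$, Plancherel's theorem in $y$ gives

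$$\iint_{\Lambda/2\le|a|\le3\Lambda}|\mathbf W_u|^2=\int|\hat u(\xi)|^2\int_{\Lambda/2\le|a|\le3\Lambda}|a|^{-ns}\big|\hat{\mathbf w}(|a|^{-s}(\xi-a))\big|^2da\,d\xi\le C\|u\|_2^2.$$

By duality and (3), the covariance of $X$ has operator norm at most $C\sigma^2$. Also $\mathbb E|X(a,y)|^2\le C\sigma^2$. The covariance $\Sigma$ of $mX$ therefore satisfies

$$\|\Sigma\|\le C\sigma^2\|m\|_\infty^2,\qquad\operatorname{tr}\Sigma\le C\sigma^2\|m\|_2^2.$$

We use the Maurey–Pisier inequality [14]: if $\Xi$ is a real function with a Lipschitz gradient and $X'$ is an independent copy of $X$, then for all $\lambda\in\mathbb R$,

$$\mathbb Ee^{\lambda(\Xi(X)-\mathbb E\Xi(X))}\le\mathbb Ee^{\frac\pi2\lambda\langle\nabla\Xi(X),X'\rangle}.$$

It holds in any separable Hilbert space, by Jensen's inequality and integration along $X\sin t+X'\cos t$, $0\le t\le\pi/2$.

Apply it to $\Xi(X)=\iint\Gamma_{ay}(\mathbf W_f+X)$. Integrating out $X'$ and using (14), we obtain

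$$\mathbb Ee^{\lambda(\mathcal S-\mathbb E\mathcal S)}\le\mathbb E\exp\Big(C\lambda^2\sigma^2\big(\|m\mathbf W_f\|_2^2+\|mX\|_2^2\big)\Big).$$

By (13), $\|m\mathbf W_f\|_2^2\le C\|m\|_\infty$. Diagonalizing $\Sigma$ gives $\mathbb Ee^{t\|mX\|_2^2}\le e^{2t\operatorname{tr}\Sigma}$ whenever $0\le t\|\Sigma\|\le1/4$. Thus, for $|\lambda|\le cJ\sigma_*^2/\sigma^2$, (16) yields

$$\log\mathbb Ee^{\lambda(\mathcal S-\mathbb E\mathcal S)}\le\frac{C\lambda^2}J\Big(\frac{\sigma^2}{\sigma_*^2}+\frac{\sigma^4}{\sigma_*^4}\Big)\le\frac{C\lambda^2\sigma^2}{J\sigma_*^2}.$$

Markov's inequality with $\lambda=\pm c'J\sigma_*^2/\sigma^2$ and $c'$ small proves the lemma. ∎

### A.5 Proof of Theorem 2.6

By Lemmas 2.8 and 2.10, all chains located in $\mathcal P_\Lambda$ satisfy $|\mathcal S-\mathbb E\mathcal S|<c_0/2$, except on an event of probability at most $2\Lambda^{C-c\sigma_*^2/\sigma^2}$. When $\sigma^2/\sigma_*^2$ is small enough, this is at most $\Lambda^{-c\sigma_*^2/(2\sigma^2)}$.

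Outside that event, Lemma 2.9(i) gives (i). Lemma 2.9(ii) shows that every selected $(v,b)$ satisfies $|v-N_k\nabla\phi_k(b)|\le C_2\Lambda^{1-\gamma}$ for some $k$. Then $|N_k\nabla\phi_k(b)|\ge\Lambda/2$, and (ii) follows. ∎

## B Proofs of the results in Section 3

### B.1 Proof of Lemma 3.3

For $y\in\mathbb R^n$, let $\zeta_j^y=\zeta(2^{-j}(\cdot-q))$, where $q$ is a nearest point to $y$ in the grid of scale $j$. Since $|y-q|\le2^j/20$, this bump equals 1 on $B(y,2^{j-3})$ and has compact support in $B(y,2^j)$.

**Step 1: counting isolated scales.** Choose sets $Y_j\subset Y$ for $j\in\mathbb Z$ such that $Y_{j+1}\subset Y_j$ and each $Y_j$ is a maximal subset with mutual distances at least $2^j$. They are constructed from large $j$ downward. Every point of $Y$ is at distance less than $2^j$ from $Y_j$.

For $0\le j<L$ and $y\in Y_j$, let $t(j,y)$ be the largest integer $t$ such that $1\le t\le\min\{j,L-j\}$ and

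$$Y_{j-t}\cap B(y,2^{j+t})=\{y\}.\tag{17}$$

Put $t(j,y)=1$ if there is no such integer. We claim that

$$\#\{(j,y):t(j,y)<T\}\le7T|Y|\qquad\text{for all integers }T\ge2.\tag{18}$$

At most $2T|Y|$ pairs have $\min\{j,L-j\}<T$. For any other pair counted in (18), condition (17) fails at $t=T$. So there is a point $y'\in Y_{j-T}$ with $0<|y'-y|<2^{j+T}$.

If $y\notin Y_{j+T+1}$, then $y\in Y_{j-T}\setminus Y_{j+T+1}$. If $y\in Y_{j+T+1}$, then $y'$ lies in that difference set, and $y'$ determines $y$ because $Y_{j+T+1}$ is $2^{j+T+1}$-separated. For each $j$, there are therefore at most $2(|Y_{j-T}|-|Y_{j+T+1}|)$ such points $y$. The sum over $j$ telescopes to at most $2(2T+1)|Y|$, which proves (18).

Since $2n/3>1$, grouping the values of $t$ dyadically gives

$$\sum_{j=0}^{L-1}\sum_{y\in Y_j}t(j,y)^{-2n/3}\le C|Y|.\tag{19}$$

**Step 2: definition of $G_Y$ and proof of (ii).** For $x\in\mathbb Z^n\setminus Y$, let $j$ be the largest integer in $[0,L]$ with $2^j\le\operatorname{dist}(x,Y)$. If $j=L$, which includes the case $Y=\emptyset$, put $t=1$. Otherwise choose $y\in Y_j$ with $2^j\le|x-y|<2^{j+2}$, and put $t=t(j,y)$. Define

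$$G_Y(x)=c\,2^jt^{2/3}/L$$

with a small constant $c$.

The points with $j=L$ contribute at most $CL^n2^{-nL}|V|$ to the sum in (ii). Each pair $(j,y)$ is assigned at most $C2^{jn}$ lattice points. Hence (19) proves (ii).

**Step 3: proof of (i).** Suppose first that $t<20$. The function $u\mapsto\zeta_j^x(u)(u_i-x_i)$ has gradient $\mathbf e_i$ at $x$ and vanishes near $Y$. Its coefficient vector has norm at most $C/(\beta_j2^j)\le CL2^{-j}$. A multiple of it is the required variation.

Now suppose that $t\ge20$. Every $u\in Y\cap B(y,2^{j+t-1})$ is within distance less than $2^{j-t}$ of a point of $Y_{j-t}$. By (17), that point is $y$. Thus

$$Y\cap B(y,2^{j+t-1})\subset B(y,2^{j-t}).\tag{20}$$

The intervals $[j+5,j+t-1]$ and $[j-t+3,j]$ lie in $[1,L]$, and each contains at least $t/2$ integers. Choose $j^+$ in the first and $j^-$ in the second with $\beta_{j^\pm}\ge(t/4)^{2/3}/L$.

Let $H$ be a reflection or the identity such that $H(x-y)=|x-y|\mathbf e_i$. Note that $H$ is symmetric. Consider

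$$u\mapsto\big(\zeta_{j^+}^y(u)-\zeta_{j^-}^y(u)\big)\cdot\tfrac12(u-y)^TH(u-y).$$

Both bumps equal 1 on $B(y,2^{j-t})$, and both have compact support in $B(y,2^{j+t-1})$. By (20), the function vanishes near $Y$. Near $x$, the first bump equals 1 and the second vanishes, so the gradient at $x$ is $|x-y|\mathbf e_i$.

The coefficient vector has norm at most $C(\beta_{j^+}^{-1}+\beta_{j^-}^{-1})\le CLt^{-2/3}$. Since $|x-y|\ge2^j$, a multiple of this function is the required variation. ∎

### B.2 Proof of Lemma 3.4

Put $\Psi=\psi_1^{\rm ms}-\psi_2^{\rm ms}$ and $u_z=(1+|\nabla\Psi(z)|)^{-2n}$.

**Step 1: averaging over the local phases.** Condition on $\Psi$. On the support of $\varrho(\cdot-z)$, the variable $\vartheta_z$ of $\psi_1$ enters the integrand only through the factor $e^{2\pi i\vartheta_z}$. Hence $X_z$ has conditional mean zero.

Moreover, $X_z$ depends only on the phase variables whose indices $z'$ satisfy $|z'-z|_\infty\le2$. The $X_z$ in one residue class modulo $5\mathbb Z^n$ are therefore conditionally independent.

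After the factor $e^{2\pi i\nabla\Psi(z)\cdot(x-z)}$ is removed, the integrand has bounded $C^n$ norm by (4). Integration by parts gives $|X_z|\le Cu_z^{1/2}$. Hölder's inequality over the $5^n$ classes and Hoeffding's lemma now yield

$$\mathbb E\Big[e^{2\mu\sum_{z\in V}X_z}\,\Big|\,\Psi\Big]\le\exp\Big(C\mu^2\sum_{z\in V}u_z\Big)\le\prod_{z\in V}(1+2C\mu^2u_z).\tag{21}$$

The last step uses $C\mu^2\le1$.

**Step 2: joint moments.** Let $z_1,\dots,z_k$ be distinct lattice points, and put $G_p=G_{\{z_1,\dots,z_{p-1}\}}(z_p)$. We claim that

$$\mathbb E\prod_{p=1}^ku_{z_p}\le C^k\prod_{p=1}^kG_p^{-n}.\tag{22}$$

Lemma 3.3(i) gives $n$ elementary variations for each $p$. Together they involve $d\le Ck$ coefficients of $\psi_1^{\rm ms}$. Condition on all its other coefficients and on $\psi_2^{\rm ms}$. Then

$$(\nabla\Psi(z_p))_{p\le k}=\mathsf T\xi+\text{constant},$$

where $\mathsf T$ is an $nk\times d$ matrix and $\xi$ is uniform on $[-1,1]^d$.

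Let $\mathsf U$ be the $d\times nk$ matrix whose columns are the coefficient vectors of the variations. The matrix $\mathsf T\mathsf U$ is block triangular with diagonal blocks $G_pI_n$. The columns of $\mathsf U$ have norm at most 1. The Cauchy–Binet formula, the Cauchy–Schwarz inequality and Hadamard's inequality give

$$\prod_pG_p^{n}=\det(\mathsf T\mathsf U)\le\det(\mathsf T\mathsf T^T)^{1/2}\det(\mathsf U^T\mathsf U)^{1/2}\le\det(\mathsf T\mathsf T^T)^{1/2}.$$

The density of $\xi$ is at most $C^d$ times the standard Gaussian density. Hence $\mathsf T\xi$ has a density bounded by $C^d\det(\mathsf T\mathsf T^T)^{-1/2}\le C^k\prod_pG_p^{-n}$. Since $(1+|x|)^{-2n}$ is integrable on $\mathbb R^n$, (22) follows.

**Step 3: summation.** Write $a=2^{-nL}|V|$. Expand the product in (21) over ordered tuples of distinct points, and apply (22). Then sum over $z_k,z_{k-1},\dots,z_1$, in that order, using Lemma 3.3(ii). This gives

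$$\mathbb Ee^{2\mu\sum_{z\in V}X_z}\le\sum_{k\ge0}\frac{(C\mu^2L^n)^k}{k!}\prod_{p=0}^{k-1}(a+p)=(1-C\mu^2L^n)^{-a}.$$

For $C\mu^2L^n\le1/2$, taking logarithms proves the lemma. ∎

### B.3 Proof of Theorem 3.2

**Step 1: rescaling.** By translation, assume $b=0$. Let $\eta\in(0,1)$ be a small constant, let $h=(\eta N)^{-1/2}$, and suppose $h2^L\le1$. Define

$$\phi(x)=x_1+N^{-1}\psi(x/h).$$

By (4), $|\nabla\phi-\mathbf e_1|\le C\eta$ and $|\nabla^2\phi|\le C\eta$. Since $M>1$, we can fix $\eta$ so that every realization of $e^{2\pi iN\phi}$ is an IMT of type $(M,N)$.

Multiply the data by $e^{-2\pi iNx_1}$ and rescale by $h$. The observation, still denoted by $g$, becomes $e^{2\pi i\psi}$ plus white noise of variance $1/\mu$, where $\mu=h^n/\sigma^2$.

**Step 2: the information about one sign.** Let $I$ denote mutual information. We claim that

$$I(\delta_0;g)\le C\mu^2L^n\qquad\text{whenever }\mu^2L^n\le c.\tag{23}$$

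For a positive integer $R$, let $\Omega$ be the union of the blocks $q+2^L[-1/2,1/2)^n$ with $q\in2^L\{0,\dots,R-1\}^n$. Let $\delta_\Omega$ collect their signs. The model is invariant under translations by $2^L\mathbb Z^n$, and the signs are independent. Hence

$$R^nI(\delta_0;g)\le I(\delta_\Omega;g).$$

Let $\mathcal Z$ collect all random variables in Definition 3.1 whose bumps are not supported inside $\Omega$. It is independent of $\delta_\Omega$. The data outside $\Omega$ are determined by $\mathcal Z$ and by the noise outside $\Omega$, which is independent of everything else. Therefore

$$I(\delta_\Omega;g)\le I(\delta_\Omega;g|_\Omega\mid\mathcal Z)\le\mathbb E\,\mathrm{KL}(P_{\delta_\Omega,\mathcal Z}\,\|\,P_0).$$

Here $P_{\delta_\Omega,\mathcal Z}$ is the conditional law of $g|_\Omega$, and $P_0$ is the law of pure noise on $\Omega$.

Under $P_0$, the product of the likelihood ratios of two signals $f_1,f_2$ has mean $\exp(2\mu\Re\langle f_1,f_2\rangle_{L^2(\Omega)})$. Jensen's inequality thus gives

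$$\mathrm{KL}(P_{\delta_\Omega,\mathcal Z}\|P_0)\le\log\int\Big(\frac{dP_{\delta_\Omega,\mathcal Z}}{dP_0}\Big)^2dP_0=\log\mathbb E\Big[\exp\Big(2\mu\Re\int_\Omega e^{2\pi i(\psi-\psi')}\Big)\,\Big|\,\delta_\Omega,\mathcal Z\Big],$$

where $\psi,\psi'$ are conditionally independent copies. Their sign terms cancel.

Let $V$ be the set of lattice points at distance more than $2^L+5\sqrt n$ from the complement of $\Omega$. Then $|V|\le(R2^L)^n$, and

$$\Big\|\mathbf 1_\Omega-\sum_{z\in V}\varrho(\cdot-z)\Big\|_{L^1}=O_L(R^{n-1}).$$

For $z\in V$, no bump belonging to $\mathcal Z$ meets the support of $\varrho(\cdot-z)$. The contributions of these $z$ therefore have the same joint law as the $X_z$ in Lemma 3.4. That lemma gives

$$R^nI(\delta_0;g)\le C\mu^2L^nR^n+O_{L,\mu}(R^{n-1}).$$

Letting $R\to\infty$ proves (23).

**Step 3: conclusion.** We have $\mu^{-2/n}=\eta N\sigma^{4/n}$. Choose

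$$L=\Big\lfloor\min\big\{c'\eta N\sigma^{4/n},\ \log_2(1/h)\big\}\Big\rfloor,$$

with $c'$ so small that (23) gives $I(\delta_0;g)\le1/18$. The assumptions on $N$ and $\sigma$ ensure $L\ge1$.

By Pinsker's inequality, the law of $(\delta_0,g)$ is within $1/6$ in total variation of the product of its marginals. Every guess of $\delta_0$ is therefore wrong with probability at least $1/3$.

By (5), $\delta_0(N\partial_1\phi(0)-N)\ge2^L/h$. If $|\hat v-N\nabla\phi(0)|<2^L/h$, then the sign of $\hat v_1-N$ equals $\delta_0$. So, with probability at least $1/3$ under the prior and the noise, the relative error is at least

$$\frac{2^L}{hMN}=\frac\eta M\,h2^L\ge c\min\Big\{1,\ N^{-1/2}\exp\big(cN\sigma^{4/n}\big)\Big\}.$$

The same probability bound then holds for at least one realization of $\phi$. Finally, $\sigma^2\ge C\sigma_*^2(N)$ means $N\sigma^{4/n}\ge C^{2/n}\log N$, so the minimum equals 1 when $C$ is large. ∎

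### B.4 Proof of Corollary 3.5

For (i), choose $s\in(1/2,1-\gamma)$. Apply Theorem 2.6 with $K=1$ to the boundedly many dyadic $\Lambda\in[N/(2M),MN]$. At each $b$, output any $v$ such that $(v,b)$ lies in one of the sets $\widehat R_\Lambda$. On the event of the theorem, part (i) shows that such a $v$ exists and part (ii) bounds its error. Statement (ii) follows from Theorem 3.2. ∎
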